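\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\one}{\vec{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\diag}{\operatorname{diag}}

\title{Monotonicity in Parametric Markov Chains Is coETR-Complete\\ When Only Two States Share a Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two basic questions about a parametric Markov chain (pMC) are whether a reachability probability is monotonic in a parameter and whether one state is never worse than another. Both are coETR-complete, but the known hardness proofs reuse an unbounded number of parameters. We consider simple pMCs, in which every state either has rational transition probabilities or flips a coin whose bias is a parameter, and we call a parameter shared if several states use it. We prove that monotonicity is coETR-complete already when there is one shared parameter and just two states use it. In contrast, for any fixed number of shared parameters, the never-worse relation is in coNP, and so is monotonicity if the pMC is acyclic or the parameter in question is not shared. Hence, unless NP equals ETR, no polynomial-time reduction from monotonicity to the never-worse relation keeps the number of shared parameters bounded. Our construction also shows that bounding one partial derivative is coETR-complete with no shared parameter at all, and that counterexamples to monotonicity can require exponentially many bits.

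\medskip\noindent
\textbf{\textit{Keywords---}} Markov chains, Parameters, Monotonicity, Existential theory of the reals.
\end{abstract}

\section{Introduction}

Parametric Markov chains (pMCs)~\cite{daws} describe probabilistic systems in which some transition probabilities are unknown. What sets them apart from interval models is that a parameter can be \emph{shared}: the same unknown may govern several states. Sharing is also what the known hardness results for the existential theory of the reals (ETR) exploit. They write a polynomial into the chain monomial by monomial, so that each variable labels many states~\cite{chonev,jkpw}. A recent result on comparing policies in robust models likewise ties together the repeated occurrences of each variable~\cite{ejps}. At the other extreme, reachability questions about pMCs with a fixed total number of parameters can be answered in polynomial time~\cite{baier}.

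Two properties are used to simplify a pMC before it is analyzed. The first is \emph{monotonicity}: raising a given parameter never lowers the probability of reaching the target~\cite{sjk19,sjk21}. The second is the \emph{never-worse relation} (NWR): under every valuation, the target is at least as likely to be reached from one state as from another~\cite{lp,epr23}. Both are coETR-complete in general, and both are coNP-hard even without sharing (see~\cite{epr25} for an account). The NWR reduces to monotonicity by adding one state with a fresh parameter~\cite{sjk19}. Engelen, P\'erez, and Rao~\cite{epr25} study the converse direction, through pMCs that represent partial derivatives, with the aim of using algorithms for one property on the other. For their own algorithm they turn to chains without sharing, so as to stay clear of ETR-hardness.

This raises two questions. How much sharing does it take for ETR-hardness to appear? And do the two properties remain equally hard when there is little of it?

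\paragraph{Contributions.}
We answer both questions for simple pMCs, where cycles and rational constants are allowed. Our main result (Theorem~\ref{thm:main}) is that monotonicity is coETR-complete when one parameter labels two states and every other parameter labels one state. To our knowledge, coNP-hardness was the best lower bound known for any bounded number of shared parameters. Unless $\mathrm{NP}=\mathrm{ETR}$, the result is sharp in three ways (Theorem~\ref{thm:upper}): the problem falls into coNP if the parameter labels one state, if the chain is acyclic, or if monotonicity is replaced by the NWR. Under the same assumption, monotonicity is therefore strictly harder than the NWR on these chains. We also show that deciding whether a partial derivative is bounded by a given number is coETR-complete with no sharing at all, although deciding whether it is nonnegative is then in coNP.

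The obstacle is that, without sharing, a variable cannot be copied into several monomials. We let optimization make the copies. The derivative with respect to one parameter is a product of two factors, and in a cyclic chain both may depend on all other parameters. We arrange for this product to have a highly degenerate critical point. To exceed the critical value nearby, many independent parameters must move together. Along the directions in which they can do so, we prescribe the fourth-order behavior of the product exactly.

\section{Preliminaries}

We write $|\vec a|$ for the Euclidean norm, $\one$ for the all-ones vector, $\vec a\circ\vec b$ for the entrywise product, and $\vec a\wedge\vec b$ for the antisymmetric matrix $\vec a\vec b\tr-\vec b\vec a\tr$. A \emph{quartic form} is a homogeneous polynomial of degree four. Rational numbers are encoded in binary.

\subsection{The existential theory of the reals}

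The class ETR, also written $\exists\mathbb R$, consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals. It contains NP, and the inclusion is believed to be strict. Sentences with a fixed number of variables can be decided in polynomial time~\cite{renegar}. We use two further results.

\begin{theorem}[From~\cite{aam}]\label{thm:inv}
It is ETR-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[\frac12,2]$.
\end{theorem}

\begin{theorem}[From~\cite{jp}]\label{thm:gap}
Let $F$ be a polynomial of degree at most four in $n$ variables with integer coefficients of at most $b$ bits. If $F$ is positive on the standard simplex, then it is at least $2^{-b2^{O(n)}}$ there.
\end{theorem}

\subsection{Parametric Markov chains}

A \emph{simple pMC} (cf.~\cite{jkpw}) has finitely many states, among them an absorbing target $\top$ and an absorbing sink $\bot$. Every other state either has a rational distribution over its successors or has two transitions with probabilities $y$ and $1-y$, for a parameter $y$. In the latter case, $y$ \emph{labels} the state. A parameter is \emph{private} if it labels one state and \emph{shared} if it labels more. A \emph{valuation} gives each parameter a value in $(0,1)$. The pMC is \emph{acyclic} if its only cycles are the loops at $\top$ and $\bot$.

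The \emph{value function} $g_i$ of a state $i$ maps a valuation to the probability of reaching $\top$ from $i$. Merge into $\bot$ the states that have no path to $\top$. Let $P$ be the transition matrix on the remaining nonabsorbing states, and let $\vec c$ list their probabilities of moving to $\top$. Then
\begin{equation}\label{eq:reach}
(I-P)\,\vec g=\vec c ,
\end{equation}
and $\det(I-P)>0$ for every valuation, because the spectral radius of $P$ is below one.

\section{Value functions with few shared parameters}

A pMC is \emph{monotonically increasing} from $i$ in $x$ if raising $x$, with the other parameters fixed, never decreases $g_i$. Equivalently, $\partial g_i/\partial x\ge0$ for all valuations. A state $j$ is \emph{never worse} than $i$ if $g_i\le g_j$ for all valuations.

We start with the upper bounds. They rest on the familiar observation that a private parameter behaves like a nondeterministic choice. Compare the NP upper bound for parametric decision processes with a fixed number of parameters in~\cite{jkpw}.

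\begin{theorem}\label{thm:upper}
Fix $k\in\mathbb N$. For simple pMCs with at most $k$ shared parameters, the following are in coNP: (a) the NWR; (b) monotonicity in a private parameter; (c) monotonicity in any parameter, if the pMC is acyclic.
\end{theorem}
\begin{proof}
Cramer's rule gives $g_i=D_i/\det(I-P)$. A private parameter occurs in one row of~\eqref{eq:reach}, so the determinant $D_i$ is affine in it. For (a), let $F=D_j-D_i$. For (c), the denominator is $1$, and we let $F=\partial D_i/\partial x$. In both cases the property fails if and only if $F$ is negative somewhere on the open cube or, by continuity, on the closed cube. Since $F$ is affine in each private parameter, these can then be taken in $\{0,1\}$. We guess their values, compute the remaining polynomial in $k$ variables by interpolation, and test in polynomial time whether it takes a negative value on $[0,1]^k$.

For (b), let $x$ label the state $j$, which moves to $j'$ with probability $x$ and to $j''$ otherwise. If $j$ has no path to $\top$, then $g_i$ does not depend on $x$. If it has one, differentiating~\eqref{eq:reach} gives
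\begin{equation}\label{eq:visits}
\frac{\partial g_i}{\partial x}=V_{ij}\,(g_{j'}-g_{j''}),
\end{equation}
where $V_{ij}$ is the expected number of visits to $j$ from $i$. This number is positive if $j$ is reachable from $i$ and zero otherwise. So (b) reduces to (a).
\end{proof}

The last argument discards the factor $V_{ij}$ because only a sign is needed. That is no longer possible if~\eqref{eq:visits} is compared with a nonzero number, or added to a second term of the same kind.

\begin{theorem}\label{thm:main}
The following problems are coETR-complete.
\begin{enumerate}
\item[(i)] Given a simple pMC all of whose parameters are private, a state $i$, a parameter $x$, and $\vartheta\in\mathbb Q$, decide whether $\partial g_i/\partial x\le\vartheta$ for all valuations.
\item[(ii)] Given a simple pMC in which $x$ labels two states and all other parameters are private, and a state $i$, decide whether it is monotonically increasing from $i$ in $x$.
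\end{enumerate}
\end{theorem}

The proof occupies the next two sections. Together with Theorem~\ref{thm:upper}(a), the result limits every reduction in the direction studied in~\cite{epr25}, whether or not it goes through partial derivatives.

\begin{corollary}\label{cor:sep}
Unless $\mathrm{NP}=\mathrm{ETR}$, there is no $k$ for which monotonicity of simple pMCs with one shared parameter has a polynomial-time many-one reduction to the NWR of simple pMCs with at most $k$ shared parameters.
\end{corollary}

\section{Partial derivatives without shared parameters}

In this section we replace chains by matrices with entries of arbitrary sign. We then find coordinates in which one partial derivative has a manageable Taylor series.

\subsection{From matrices to chains}

For $M\in\mathbb Q^{n\times n}$ and $\vec z\in\mathbb R^n$ close to $\vec 0$, write $Z=\diag(\vec z)$ and
\[
\Gamma_M(\vec z)=\one\tr(I-ZM)^{-1}Z\one .
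\]
Thus $\Gamma_M(\vec z)$ is the sum of the entries of the solution $\vec p$ of $\vec p=Z(\one+M\vec p)$. Such expressions are called linear fractional representations in robust control~\cite{zdg}. To realize them, we represent a signed quantity by a pair of states, in the spirit of the translation of branching programs in~\cite{epr25}. Here, only one state of each pair carries a parameter.

\begin{lemma}\label{lem:chain}
Let $M\in\mathbb Q^{n\times n}$ and $J\subseteq\{1,\dots,n\}$. Let $\kappa>0$ be rational with $\kappa\sum_j|M_{ij}|\le\frac1{8n}$ for all $i$. In polynomial time, we can construct a simple pMC with private parameters $y_1,\dots,y_n$ that almost surely reaches $\top$ or $\bot$ and has a state with value function
\[
\beta+\frac{\Gamma_M(\vec z)}{4n\kappa},\qquad\text{where } z_i=\begin{cases}\kappa y_i& i\in J,\\ \kappa(y_i-\frac12)& i\notin J,\end{cases}
\]
and $\beta$ is a constant.
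\end{lemma}
\begin{proof}
Let $\bar y_i=0$ for $i\in J$ and $\bar y_i=\frac12$ otherwise. For each $i$, create states $Y_i,O_i,Y_i^+,Y_i^-$. The state $Y_i$ moves to $Y_i^+$ with probability $y_i$ and to $Y_i^-$ otherwise. The state $O_i$ does the same with the constant $\bar y_i$ in place of $y_i$.

The state $Y_i^+$ moves to $\top$ with probability $\frac12$. If $M_{ij}>0$, add transitions $Y_i^+\to Y_j$ and $Y_i^-\to O_j$, both with probability $\kappa|M_{ij}|$. If $M_{ij}<0$, do the same with $Y_j$ and $O_j$ exchanged. All remaining probability of $Y_i^+$ and $Y_i^-$ goes to $\bot$. From these two states, the chain is absorbed in one step with probability at least $\frac78$.

Let $o_i=g_{O_i}$ and $\Delta_i=g_{Y_i}-o_i$. Then
\[
\Delta_i=(y_i-\bar y_i)\bigl(g_{Y_i^+}-g_{Y_i^-}\bigr)=(y_i-\bar y_i)\Bigl(\tfrac12+\kappa\sum_jM_{ij}\Delta_j\Bigr).
\]
So $2\kappa\vec\Delta$ solves $\vec p=Z(\one+M\vec p)$, and $\sum_i\Delta_i=\Gamma_M(\vec z)/(2\kappa)$. Moreover,
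\[
o_i=\tfrac12\bar y_i+\kappa\sum_j|M_{ij}|\,o_j+\kappa\sum_jC_{ij}\Delta_j
\]
for constants $0\le C_{ij}\le|M_{ij}|$. Solving this system gives $\vec o=\vec o_0+E\vec\Delta$, where $\vec o_0$ and $E$ are constant and $E$ is nonnegative with row sums at most $\frac1{7n}$. Put $\bar E_j=\frac1n\sum_iE_{ij}\le\frac1{7n}$. Add a state that moves, for each $j$, to $Y_j$ with probability $\frac1{2n}-\bar E_j$ and to $O_j$ with probability $\frac1{2n}+\bar E_j$. Its value is
\[
\frac1n\sum_jo_j+\sum_j\Bigl(\frac1{2n}-\bar E_j\Bigr)\Delta_j=\frac{\one\cdot\vec o_0}{n}+\frac1{2n}\sum_j\Delta_j .\qedhere
\]
\end{proof}

\subsection{A change of coordinates}

Fix $M\in\mathbb Q^{N\times N}$ and $\vec\tau\in\mathbb Q^N$. We border $M$ with a row and a column for an extra variable $\xi$:
\[
\widehat M=\begin{bmatrix}-1&-\vec\tau\tr\\ \vec\tau&M\end{bmatrix}.
\]
Define matrices $G$, $K$ and, for $\vec p\in\mathbb R^N$, a linear map $L(\vec p)$ by
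\[
G_{ij}=M_{ij}(\tau_i-\tau_j),\qquad K=M-M\tr,\qquad (L(\vec p)\vec a)_i=\sum_jM_{ij}p_j(a_i-a_j).
\]
The function we will study is
\begin{equation}\label{eq:psi}
\Psi(\vec p)=\vec p\tr\bigl(I+L(\vec p)\bigr)^{-1}G\vec p+\frac{(\vec\tau\cdot\vec p)^2}{1-\vec\tau\cdot\vec p}.
\end{equation}
For $\vec z\in\mathbb R^N$, write $R=(I-ZM)^{-1}Z$ and
\[
\vec p=R\one,\qquad A=\vec\tau\tr R\one=\vec\tau\cdot\vec p,\qquad A'=\one\tr R\vec\tau,\qquad B=\vec\tau\tr R\vec\tau .
\]
Call $\vec z$ \emph{small} if $I-ZM$ and $I+L(\vec p)$ are invertible and $A$, $A'$, $B$, and all entries of $M\vec p$ have absolute value below one. Since $p_i=z_i(1+(M\vec p)_i)$, the numbers $p_i$ and $z_i$ then have the same sign. The same equation shows that every $\vec p$ close enough to $\vec 0$ comes from a $\vec z$ close to $\vec0$.

\begin{lemma}\label{lem:derivative}
For small $\vec z$ and $\xi\ge0$,
\[
\frac{\partial\Gamma_{\widehat M}}{\partial\xi}(\xi,\vec z)=\frac{(1-A)(1+A')}{(1+(1+B)\xi)^2}
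\qquad\text{and}\qquad
(1-A)(1+A')=1-(1-A)\Psi(\vec p).
\]
Hence, for any $\kappa>0$, the derivative is at most $1$ for all $\xi\in(0,\kappa)$ if and only if $\Psi(\vec p)\ge0$.
\end{lemma}
\begin{proof}
We have $\Gamma_{\widehat M}=\pi+\one\cdot\widehat{\vec p}$, where $\pi=\xi(1-\pi-\vec\tau\cdot\widehat{\vec p})$ and $\widehat{\vec p}=Z(\one+\pi\vec\tau+M\widehat{\vec p})$. The second equation gives $\widehat{\vec p}=R\one+\pi R\vec\tau$. The first then gives $\pi=\xi(1-A)/(1+(1+B)\xi)$. So $\Gamma_{\widehat M}=\one\tr R\one+(1+A')\pi$, and the first identity follows.

Let $\vec\theta=(I+L(\vec p))^{-1}\vec\tau$, that is,
\[
\theta_i\bigl(1+(M\vec p)_i\bigr)=\tau_i+\bigl(M(\vec p\circ\vec\theta)\bigr)_i .
\]
Multiplying by $z_i$ shows that $\vec p\circ\vec\theta=Z(\vec\tau+M(\vec p\circ\vec\theta))$. Thus $\vec p\circ\vec\theta=R\vec\tau$ and $A'=\vec p\cdot\vec\theta$. Because $L(\vec p)\vec\tau=G\vec p$, we get
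\[
A-A'=\vec p\cdot(\vec\tau-\vec\theta)=\vec p\tr(I+L(\vec p))^{-1}G\vec p .
\]
Therefore $(1-A)\Psi=(1-A)(A-A')+A^2=1-(1-A)(1+A')$. Finally, the derivative is positive and decreasing in $\xi$, so its supremum is approached as $\xi\to0$.
\end{proof}

\begin{example}
For $N=1$, $M=0$, and $\tau=1$, the supremum of the derivative over $\xi$ is $1-z^2$. In the chain of Lemma~\ref{lem:chain} with $z=\kappa(y-\frac12)$, it is largest at $y=\frac12$. So, unlike in Theorem~\ref{thm:upper}, private parameters cannot be pushed to $0$ or $1$.
\end{example}

Exchanging summation indices gives $\vec p\tr L(\vec p)\vec a=(\vec p\circ K\vec p)\cdot\vec a$. Expanding the inverses in~\eqref{eq:psi}, we find that $\Psi$ starts with the homogeneous parts
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Psi_2&=\vec p\tr G\vec p+A^2,\\
\Psi_3&=-(\vec p\circ K\vec p)\cdot G\vec p+A^3,\\
\Psi_4&=(\vec p\circ K\vec p)\cdot L(\vec p)G\vec p+A^4 .
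\end{aligned}
\end{equation}

\section{Encoding quartic forms}

\subsection{The problem we reduce from}

Schaefer and \v Stefankovi\v c~\cite{ss} showed that a single strict polynomial inequality over a box can be ETR-hard. We need a homogeneous version of degree four. For completeness, we derive it with the usual repeated-squaring argument.

\begin{lemma}\label{lem:quartic}
It is coETR-hard to decide whether a quartic form with rational coefficients is nonnegative on the nonnegative orthant.
\end{lemma}
\begin{proof}
Take a system as in Theorem~\ref{thm:inv}. Add a variable $a$ and, for each variable $x$, two variables $x',x''$ with the equations $2x=a+x'$ and $x+x''=2a$. Replace $x=1$ by $x=a$ and $xy=1$ by $xy=a^2$. In a nonnegative solution, $a=0$ forces all variables to vanish. So the new system has a nonzero nonnegative solution if and only if the old one is solvable.

Let $S$ be the sum of all variables. Multiply the linear equations by $S$, and let $F$ be the sum of the squares of the resulting quadratic forms. Theorem~\ref{thm:gap} yields a polynomially bounded $k\ge1$ such that, if the system is unsolvable, $F\ge2^{-2^k}$ at all nonnegative points with $S=1$. With new variables $b_1,\dots,b_k$ and the abbreviation $b_0=S/4$, put
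\begin{equation}\label{eq:q}
q=F+16\sum_{i=1}^k(b_iS-b_{i-1}^2)^2-b_k^2\,S\,(S-2b_k).
\end{equation}
If the system is solvable, take a zero of $F$ with $S=1$ and set $b_i=b_{i-1}^2$. Then $q<0$.

Conversely, let $q<0$ at a nonnegative point. Then $S>0$, and we scale so that $S=1$. We must have $0<b_k<\frac12$, $F<b_k^2$, and $b_i<b_{i-1}^2+b_k/4$ for all $i$. Let $c_i=2^{-2^i-1}$, so that $c_0=b_0$ and $c_i=2c_{i-1}^2$. By induction $b_i\le c_i+b_k/2$, since
\[
(c_{i-1}+b_k/2)^2+b_k/4\le 2c_{i-1}^2+b_k^2/2+b_k/4\le c_i+b_k/2 .
\]
For $i=k$ this gives
\begin{equation}\label{eq:tiny}
0<b_k/S\le2^{-2^k}.
\end{equation}
Hence $F<2^{-2^k}$, and the system is solvable.
\end{proof}

\subsection{The reduction}

The heart of the proof is that $\Psi$ can imitate any quartic form near the origin.

\begin{lemma}\label{lem:key}
Given a quartic form $q\in\mathbb Q[u_1,\dots,u_m]$, we can compute in polynomial time $M\in\mathbb Q^{N\times N}$, $\vec\tau\in\mathbb Q^N$, a rational $\rho>0$, a set $J$ of indices, and $j_1,\dots,j_m\in J$ such that, for $\mathcal C=\{\vec p: |\vec p|\le\rho,\ p_j>0\text{ for all }j\in J\}$:
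\begin{enumerate}
\item[(a)] $\Psi(\vec p)\ge q(12p_{j_1},\dots,12p_{j_m})$ for all $\vec p\in\mathcal C$;
\item[(b)] if $q$ is negative somewhere on the nonnegative orthant, then $\Psi$ is negative at points of $\mathcal C$ arbitrarily close to $\vec 0$.
\end{enumerate}
\end{lemma}

We postpone its proof and first draw the consequences.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both problems are in coETR, since a counterexample is described by~\eqref{eq:reach}, the system obtained by differentiating it, and inequalities.

For hardness, take $q$ as in Lemma~\ref{lem:quartic} and apply Lemma~\ref{lem:key}. Let $n=N+1$. Choose $\kappa$ such that Lemma~\ref{lem:chain} applies to $\widehat M$ and every $\vec z\in[-\kappa,\kappa]^N$ is small and has $|\vec p|\le\rho$. By the Neumann series for the two inverses, a $\kappa$ with polynomially many bits suffices. Apply Lemma~\ref{lem:chain} to $\widehat M$, adding the index of $\xi$ to $J$, and write $\xi=\kappa x$. We obtain a state $i$ with
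\[
\frac{\partial g_i}{\partial x}=\frac1{4n}\cdot\frac{\partial\Gamma_{\widehat M}}{\partial\xi}.
\]
The vectors $\vec p$ that arise from valuations lie in $\mathcal C$, and they include all points of $\mathcal C$ close enough to $\vec0$. By Lemmas~\ref{lem:derivative} and~\ref{lem:key}, the bound $\partial g_i/\partial x\le\frac1{4n}$ holds for all valuations if and only if $q$ is nonnegative on the orthant. This proves (i).

For (ii), add a state that moves to $\bot$ with probability $x$ and to $\top$ otherwise. Add an initial state that moves to this state with probability $\frac1{8n}$, to $i$ with probability $\frac12$, and to $\bot$ with the rest. The derivative of its value is $\frac12(\partial g_i/\partial x-\frac1{4n})$. Exchanging $\top$ and $\bot$ replaces each value $g$ by $1-g$. The resulting pMC is monotonically increasing in $x$ exactly when the bound from (i) holds.
\end{proof}

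The construction also has a consequence that needs no complexity assumption.

\begin{corollary}\label{cor:bits}
For every $k\ge1$ there is a pMC as in Theorem~\ref{thm:main}(ii), of size $k^{O(1)}$, that is not monotonically increasing in $x$, and for which every pair of rational valuations witnessing this has at least $2^k/k^{O(1)}$ bits.
\end{corollary}
\begin{proof}
Apply the reduction to~\eqref{eq:q} with $F=0$ and $S$ a single variable. This form takes negative values, so monotonicity fails. The two valuations of a witness determine the same $\vec z$. By the mean value theorem and Lemma~\ref{l:dummy}, we have $\Psi(\vec p)<0$. By Lemma~\ref{lem:key}(a) and~\eqref{eq:tiny}, two entries of $\vec p$ have a ratio in $(0,2^{-2^k}]$. But, by Cramer's rule, the bit length of $\vec p$ exceeds that of the valuation by a factor of at most $k^{O(1)}$.
\end{proof}

\begin{remark}\label{rem:constants}
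A rational distribution can be sampled by polynomially many fair-coin states: generate a binary number, compare it bit by bit with the cumulative numerators, and restart if it is too large. So Theorem~\ref{thm:main} holds with $\frac12$ as the only constant. Each fair coin can in turn be simulated by three states labeled $x$, using von Neumann's trick~\cite{vn}. Neither step changes the value functions. Hence monotonicity is also coETR-complete for pMCs with no constants and one shared parameter, which then labels many states.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:key}}

Suppose the entries of $\vec\tau$ are distinct, and write $T=\diag(\vec\tau)$. We may then choose two antisymmetric matrices $K$ and $\Omega$ freely and set
\begin{equation}\label{eq:M}
G=G_0+\Omega,\qquad G_0=\tfrac12(TK-KT),\qquad M_{ij}=\frac{G_{ij}}{\tau_i-\tau_j}\ \ (i\ne j),\qquad M_{ii}=0 .
\end{equation}
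Indeed, $G_0$ is symmetric with zero diagonal, and $M-M\tr=K$. The quadratic part
\[
Q(\vec p):=\Psi_2(\vec p)=(T\vec p)\cdot K\vec p+A^2
\]
does not depend on $\Omega$. We use $K$ to make $Q$ positive semidefinite with a prescribed kernel, and $\Omega$ to control the higher-order terms. Hardness at a degenerate critical point goes back to Murty and Kabadi~\cite{mk}, and eliminating the directions outside the kernel is the usual Lyapunov--Schmidt procedure.

\paragraph{Blocks.}
Add a variable $u_0$, and write $\vec u=(u_0,\dots,u_m)$ and $s=u_1+\dots+u_m$. Let $\mathcal F$ consist of $s$ and all sums of one to four variables, with repetition allowed. The fourth powers of the forms in $\mathcal F$ span all quartic forms, by the identity
\begin{equation}\label{eq:polar}
24\,x_1x_2x_3x_4=\sum_{X\subseteq\{1,2,3,4\}}(-1)^{|X|}\Bigl(\sum_{i\in X}x_i\Bigr)^4 .
\end{equation}

Let $\delta\in(0,1]$ be a number that we fix at the very end. Call a quantity \emph{moderate} if its absolute value is at most $2^{\mathrm{poly}}$, for a fixed polynomial in the size of $q$, \emph{whatever the value of $\delta$}. The reduction can compute such bounds before it chooses $\delta$.

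We create the following \emph{blocks} $a$, each with a linear form $\ell_a(\vec u)$:
\begin{itemize}
\item \emph{coordinate blocks} $[0],\dots,[m]$ with forms $u_0,\dots,u_m$;
\item for each $\ell\in\mathcal F$, two blocks $\ell^+$ and $\ell^-$ with forms $\ell$ and $-\ell$;
\item a block $*$ with form $\delta u_0$.
\end{itemize}
Number the blocks $1,\dots,r$, and put $\Lambda=100r^2$ and $c_a=\Lambda a$. The $N=4r$ indices are the pairs $(a,\sigma)$ with $\sigma\in\{-2,-1,1,2\}$, and $\tau_{a,\sigma}=c_a+\sigma$. We let $j_i=([i],2)$ and $J=\{j_0,\dots,j_m,(*,2)\}$.

Let $\vec e_{a,j}$ be the vector with entry $\sigma^j$ at $(a,\sigma)$ and zeros outside block $a$. The \emph{moments} of $\vec p$ are $h_{a,j}=\vec e_{a,j}\cdot\vec p$, and we write $\vec h_j=(h_{a,j})_a$. They satisfy
\begin{equation}\label{eq:moments}
\vec e_{a,j}\cdot T\vec p=h_{a,j+1}+c_ah_{a,j},\qquad h_{a,4}=5h_{a,2}-4h_{a,0},
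\end{equation}
and the moments of orders $0$ to $3$ determine $\vec p$. Let $\vec v_a$ equal $\frac1{12}(-1,2,-2,1)$ on block $a$ and zero elsewhere. Its moments of orders $0$ to $3$ are $0,0,0,1$. Define
\[
\iota(\vec u)=\sum_a\ell_a(\vec u)\,\vec v_a,\qquad \mathcal N=\{\vec n\in\mathbb R^N: n_{j_0}=\dots=n_{j_m}=0\}.
\]
Every $\vec p$ is uniquely of the form $\iota(\vec u)+\vec n$ with $\vec n\in\mathcal N$, and then $u_i=12p_{j_i}$.

\paragraph{The quadratic part.}
For each block $a$ that is not a coordinate block, define coefficients $\eta_{ab}$ by
\[
X_a:=h_{a,3}-\ell_a(h_{[0],3},\dots,h_{[m],3})=\sum_b\eta_{ab}h_{b,3}.
\]
The image of $\iota$ is the set on which $\vec h_0,\vec h_1,\vec h_2$, and all $X_a$ vanish. We take $K=K_1+K_2+\varepsilon K_3$, where
\begin{align*}
K_1&=\sum_a\bigl(\vec e_{a,0}\wedge\vec e_{a,1}+\vec e_{a,1}\wedge\vec e_{a,2}+\vec e_{a,0}\wedge\vec e_{a,3}\bigr),\qquad
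K_2=\sum_{a<b}\vec e_{a,0}\wedge\vec e_{b,0},\\
K_3&=\sum_{a\text{ noncoordinate}}\Bigl(\sum_b\eta_{ab}\vec e_{b,2}\Bigr)\wedge\Bigl(\sum_b\eta_{ab}(\vec e_{b,3}-c_b\vec e_{b,2})\Bigr).
\end{align*}
A summand $\vec a\wedge\vec b$ of $K$ contributes $(\vec a\cdot T\vec p)(\vec b\cdot\vec p)-(\vec a\cdot\vec p)(\vec b\cdot T\vec p)$ to $Q$. We evaluate the contributions with~\eqref{eq:moments}.

In one block, $K_1$ contributes
\[
(h_1^2-h_0h_2)+(h_2^2-h_1h_3)+(h_1h_3-h_0h_4)=h_1^2+h_2^2-6h_0h_2+4h_0^2 .
\]

For $K_2$, let $H_a=\sum_{b\ge a}h_{b,0}$. Then $\sum_{a<b}(b-a)h_{a,0}h_{b,0}=\sum_a(H_1-H_a)H_a$ and $A=\Lambda\sum_aH_a+\sum_ah_{a,1}$. So $K_2$ and the term $A^2$ together contribute
\[
\Lambda\sum_aH_a^2+(A^2-H_1A)+\Bigl[H_1\sum_ah_{a,1}+\sum_{a<b}(h_{a,1}h_{b,0}-h_{a,0}h_{b,1})\Bigr].
\]
Here $A^2-H_1A\ge-H_1^2/4$, the bracket is at least $-2r|\vec h_0||\vec h_1|$, and $\sum_aH_a^2\ge|\vec h_0|^2/4$. We also have
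\[
6|\vec h_0||\vec h_2|\le18|\vec h_0|^2+\tfrac12|\vec h_2|^2,\qquad 2r|\vec h_0||\vec h_1|\le2r^2|\vec h_0|^2+\tfrac12|\vec h_1|^2 .
\]
By the choice of $\Lambda$, the contributions so far add up to at least $\frac12(|\vec h_0|^2+|\vec h_1|^2+|\vec h_2|^2)$.

The $a$-th summand of $K_3$ contributes
\[
X_a^2-\Bigl(\sum_b\eta_{ab}c_bh_{b,2}\Bigr)^2-\Bigl(\sum_b\eta_{ab}h_{b,2}\Bigr)\Bigl(\sum_b\eta_{ab}(h_{b,4}-c_b^2h_{b,2})\Bigr).
\]
This is $X_a^2$ plus a quadratic form in $\vec h_0,\vec h_2$ with moderate coefficients. We can thus fix a rational $\varepsilon>0$, with $1/\varepsilon$ moderate, such that
\begin{equation}\label{eq:Q}
Q\ge\tfrac14\bigl(|\vec h_0|^2+|\vec h_1|^2+|\vec h_2|^2\bigr)+\varepsilon\sum_aX_a^2 .
\end{equation}

The formulas above express $Q$ through $\vec h_0,\vec h_1,\vec h_2$, and the $X_a$ alone, so $Q(\iota(\vec u)+\vec n)=Q(\vec n)$. On $\mathcal N$, the third moment of a coordinate block is a fixed linear combination of its lower moments. The other third moments are then recovered from the $X_a$. Hence~\eqref{eq:Q} gives $Q(\vec n)\ge|\vec n|^2/C_1$ on $\mathcal N$, for a moderate $C_1$.

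At $\vec p=\iota(\vec u)$ we have $A=0$, and $\vec p$ is in the kernel of the matrix $G_0+\vec\tau\vec\tau\tr$ of $Q$. So $G_0\vec p=\vec0$. Among the summands of $K$, only the $\vec e_{a,0}\wedge\vec e_{a,3}$ fail to annihilate $\vec p$. Therefore
\begin{equation}\label{eq:alpha}
\vec k:=K\iota(\vec u)=\sum_a\ell_a\,\vec e_{a,0},\qquad \vec\alpha:=\iota(\vec u)\circ\vec k=\sum_a\ell_a^2\,\vec v_a .
\end{equation}

\paragraph{The cubic part.}
Let $\vec b_a$ have entry $1$ at $(a,1)$, entry $2$ at $(a,2)$, and zeros elsewhere, so that $\vec b_a\cdot\vec v_a=0$. Define $\vec w$ and $\vec w'$ by
\[
\vec w\cdot\vec p=12p_{*,2}-12\delta p_{j_0},\qquad \vec w'\cdot\vec p=h_{s^+,3}+h_{s^-,3}.
\]
Both are orthogonal to the image of $\iota$. For numbers $\mu$ and $\lambda_\ell$ to be chosen, let
\[
\Omega=\sum_{\ell\in\mathcal F}\vec e_{\ell^+,0}\wedge\vec e_{\ell^+,3}+\mu\,\vec w\wedge\vec w'+\sum_{\ell\in\mathcal F}\lambda_\ell\,\vec b_{\ell^+}\wedge\vec b_{\ell^-}.
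\]
Only the first sum acts on $\iota(\vec u)$, so
\[
\vec\gamma:=G\iota(\vec u)=\sum_{\ell\in\mathcal F}\ell\,\vec e_{\ell^+,0}
\]
depends neither on $\mu$ nor on the $\lambda_\ell$. The entries of each $\vec v_a$ sum to zero, and hence $\Psi_3(\iota(\vec u))=-\vec\alpha\cdot\vec\gamma=0$.

By~\eqref{eq:taylor}, the part of $\Psi_3(\iota(\vec u)+\vec n)$ that is linear in $\vec n$ is
\[
\vec t(\vec u)\cdot\vec n:=-(\vec n\circ\vec k+\iota(\vec u)\circ K\vec n)\cdot\vec\gamma-\vec\alpha\cdot G_0\vec n+(\Omega\vec\alpha)\cdot\vec n .
\]
From~\eqref{eq:alpha} we get $\vec b_a\cdot\vec\alpha=0$, $\vec w'\cdot\vec\alpha=2s^2$, and $\vec w\cdot\vec\alpha=(\delta^2-\delta)u_0^2$. Thus
\begin{equation}\label{eq:t}
\vec t(\vec u)=\vec t_0(\vec u)+2\mu s^2\vec w+\mu(\delta-\delta^2)u_0^2\,\vec w',
\end{equation}
where $\vec t_0$ is a vector of quadratic forms with moderate coefficients that involves neither $\mu$ nor the $\lambda_\ell$. In particular, \emph{$\vec t$ does not depend on the $\lambda_\ell$}.

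Let $\vec n^*(\vec u)$ minimize $Q(\vec n)+\vec t(\vec u)\cdot\vec n$ over $\mathcal N$. Then $\vec n^*=-\frac12Q^{-1}\vec t$, where the matrix of $Q$ and all vectors are restricted to the coordinates of $\mathcal N$. The number $\chi=\vec w\tr Q^{-1}\vec w$ is positive with $1/\chi$ moderate, because $Q$ has moderate coefficients and $w_{*,2}=12$. By~\eqref{eq:t}, we have $\vec w\cdot\vec n^*=-\frac12\vec w\tr Q^{-1}\vec t_0-\mu\chi s^2$ up to a multiple of $u_0^2$. For $\vec u\ge\vec0$, the first term is at most a moderate multiple of $s^2+u_0^2$. We can therefore fix a moderate integer $\mu$ such that, for a moderate $C_2$,
\begin{equation}\label{eq:push}
\vec w\cdot\vec n^*(\vec u)\le-s^2+C_2u_0^2\qquad\text{for all }\vec u\ge\vec0 .
\end{equation}

\paragraph{The quartic part.}
Consider the quartic form
\[
f(\vec u)=\Psi_4(\iota(\vec u))+Q(\vec n^*(\vec u))+\vec t(\vec u)\cdot\vec n^*(\vec u).
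\]
Only the first summand depends on the $\lambda_\ell$. With $\vec p=\iota(\vec u)$, it equals
\[
\sum_{i,j}M_{ij}\,p_ip_j\,k_i(\gamma_i-\gamma_j),
\]
and the $\lambda_\ell$ enter only through $M$. By~\eqref{eq:M}, increasing $\lambda_\ell$ by one adds the same number $(\vec b_{\ell^+})_i(\vec b_{\ell^-})_j/(\tau_i-\tau_j)$ to $M_{ij}$ and to $M_{ji}$, for $i$ in block $\ell^+$ and $j$ in block $\ell^-$. For such $i$ and $j$,
\[
p_ip_j(k_i-k_j)(\gamma_i-\gamma_j)=-2\ell^4\,(\vec v_{\ell^+})_i(\vec v_{\ell^-})_j .
\]
The nonzero entries of $\vec b_a\circ\vec v_a$ are $-\frac16$ and $\frac16$. With $d=c_{\ell^+}-c_{\ell^-}$, the change in $f$ is therefore
\[
-\frac{2\ell^4}{36}\Bigl(\frac2d-\frac1{d-1}-\frac1{d+1}\Bigr)=\frac{\ell^4}{9d(d^2-1)} .
\]
So the $\lambda_\ell$ let us add any linear combination of the powers $\ell^4$ to $f$. We compute $f$ with all $\lambda_\ell=0$ and use~\eqref{eq:polar} to find moderate $\lambda_\ell$ for which, exactly,
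\begin{equation}\label{eq:f}
f(\vec u)=q(u_1,\dots,u_m)+u_0s^3+u_0^4 .
\end{equation}

\paragraph{The remainder.}
Write $\vec p=\iota(\vec u)+\vec n^*(\vec u)+\tilde{\vec n}$ with $\tilde{\vec n}\in\mathcal N$. The entries of $M$ and $\vec\tau$ and the coefficients of $\vec n^*$ are moderate. Expanding~\eqref{eq:psi} thus gives a power series in $(\vec u,\tilde{\vec n})$ whose coefficients of degree $e$ have absolute values summing to at most $C_3^e$, for a moderate $C_3$.

Give the entries of $\vec u$ weight one and those of $\tilde{\vec n}$ weight two. By the previous paragraphs, the terms of weight at most four are
\[
Q(\vec n^*+\tilde{\vec n})+\vec t\cdot(\vec n^*+\tilde{\vec n})+\Psi_4(\iota(\vec u))=Q(\tilde{\vec n})+f(\vec u).
\]
When $|\vec p|$ is below the inverse of a suitable moderate number, all other terms together are bounded by a moderate multiple of
\[
|\vec u|^5+|\vec u|^3|\tilde{\vec n}|+|\vec u||\tilde{\vec n}|^2+|\tilde{\vec n}|^3\ \le\ 2|\vec u|^5+2(|\vec u|+|\tilde{\vec n}|)\,|\tilde{\vec n}|^2 .
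\]
Close to the origin, the last summand is absorbed by half of $Q(\tilde{\vec n})$. So there is a moderate integer $C\ge\max(1,C_2)$ such that
\begin{equation}\label{eq:lower}
\Psi(\vec p)\ge f(\vec u)+|\tilde{\vec n}|^2/C-C|\vec u|^5\qquad\text{whenever }|\vec p|\le1/C .
\end{equation}

Since $C$ does not depend on $\delta$, we may now set $\delta=1/(64C)$. We choose $\rho\le1/C$ such that $u_0+s\le1/(2304C^2)$ on $\mathcal C$. The numbers $\varepsilon,\mu,\delta,\rho$ can be taken to have polynomially many bits. The $\lambda_\ell$ and $M$ are then obtained from them by rational linear algebra in polynomial time.

It remains to deal with the fifth-order error in~\eqref{eq:lower}, which could dominate near a zero of $q$. This is the purpose of $u_0$ and the block $*$. Let $\vec p\in\mathcal C$, so that $\vec u\ge\vec0$. By~\eqref{eq:push},
\[
0<12p_{*,2}=\delta u_0+\vec w\cdot\vec n^*(\vec u)+\vec w\cdot\tilde{\vec n}\le\delta u_0-s^2+Cu_0^2+12|\tilde{\vec n}| .
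\]
Multiply by $s^3$ and use $12s^3|\tilde{\vec n}|\le\frac12s^5+72s|\tilde{\vec n}|^2$ to obtain
\[
s^5\le2(\delta+Cu_0)\,u_0s^3+144\,s|\tilde{\vec n}|^2 .
\]
As $|\vec u|^5\le(s+u_0)^5\le16(s^5+u_0^5)$, the choices of $\delta$ and $\rho$ give
\[
C|\vec u|^5\le32C(\delta+Cu_0)\,u_0s^3+2304\,Cs|\tilde{\vec n}|^2+16Cu_0^5\le u_0s^3+|\tilde{\vec n}|^2/C+u_0^4 .
\]
Together with~\eqref{eq:f} and~\eqref{eq:lower}, this yields $\Psi(\vec p)\ge q(u_1,\dots,u_m)$, which is (a).

For (b), continuity gives a vector $\vec a$ with positive entries and $q(\vec a)<0$. For $\omega>0$, take $u_0=\omega^{3/2}$, $(u_1,\dots,u_m)=\omega\vec a$, and $\tilde{\vec n}=\vec0$. As $\omega\to0$, we have $\vec p\to\vec0$ and $12p_{*,2}=\delta\omega^{3/2}+O(\omega^2)$, so eventually $\vec p\in\mathcal C$. Moreover,
\[
\Psi(\vec p)=f(\vec u)+O(\omega^5)=\omega^4q(\vec a)+O(\omega^{9/2}),
\]
which is eventually negative. \qed

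\section{Conclusions}

In simple pMCs, one parameter shared by two states makes monotonicity as hard as it is with unrestricted sharing. The NWR stays in coNP for every fixed number of shared parameters. The two properties are thus equally hard in general but, unless $\mathrm{NP}=\mathrm{ETR}$, they part ways as soon as any sharing is allowed. The cause is already present without sharing, in the magnitude of a single partial derivative.

Our chains use constant probabilities, and Remark~\ref{rem:constants} removes these only at the price of more states labeled by the shared parameter. We do not know the complexity of monotonicity when there are no constants and the one shared parameter labels only two states. The hardness is also a statement about exact answers: our instances violate monotonicity by very small amounts, and we make no claim about approximate versions of the problem.

\begin{thebibliography}{99}\small
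\bibitem{aam} M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. J. ACM 69(1), 2022.
\bibitem{baier} C. Baier, C. Hensel, L. Hutschenreiter, S. Junges, J.-P. Katoen, J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. Inf. Comput. 272, 2020.
\bibitem{chonev} V. Chonev. Reachability in augmented interval Markov chains. RP 2019.
\bibitem{daws} C. Daws. Symbolic and parametric model checking of discrete-time Markov chains. ICTAC 2004.
\bibitem{ejps} K. Engelen, S. Junges, G. A. P\'erez, M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
\bibitem{epr23} K. Engelen, G. A. P\'erez, S. Rao. Graph-based reductions for parametric and weighted MDPs. ATVA 2023.
\bibitem{epr25} K. Engelen, G. A. P\'erez, S. Rao. Analyzing value functions of states in parametric Markov chains. arXiv, April 2025.
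\bibitem{jp} G. Jeronimo, D. Perrucci. On the minimum of a positive polynomial over the standard simplex. J. Symb. Comput. 45(4), 2010.
\bibitem{jkpw} S. Junges, J.-P. Katoen, G. A. P\'erez, T. Winkler. The complexity of reachability in parametric Markov decision processes. J. Comput. Syst. Sci. 119, 2021.
\bibitem{lp} S. Le Roux, G. A. P\'erez. The complexity of graph-based reductions for reachability in Markov decision processes. FoSSaCS 2018.
\bibitem{mk} K. G. Murty, S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. Math. Program. 39, 1987.
\bibitem{vn} J. von Neumann. Various techniques used in connection with random digits. Applied Math Series 12, 1951.
\bibitem{renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. 13(3), 1992.
\bibitem{ss} M. Schaefer, D. \v Stefankovi\v c. Beyond the existential theory of the reals. Theory Comput. Syst. 68, 2024.
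\bibitem{sjk19} J. Spel, S. Junges, J.-P. Katoen. Are parametric Markov chains monotonic? ATVA 2019.
\bibitem{sjk21} J. Spel, S. Junges, J.-P. Katoen. Finding provably optimal Markov chains. TACAS 2021.
\bibitem{zdg} K. Zhou, J. C. Doyle, K. Glover. Robust and Optimal Control. Prentice Hall, 1996.
\end{thebibliography}

% The reference in the proof of Corollary 2 is to Lemma 2 (lem:derivative).
\setcounter{lemma}{1}\refstepcounter{lemma}\label{l:dummy}

\end{document}
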